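# Two Convex Obstacles Can Make the Goal Repelling: Limits of Modulation-Based Navigation in Disjoint Star Worlds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article examines the convergence guarantee obtained by reshaping a robot's environment into a disjoint star world and following a modulated dynamical system. The guarantee is shown to fail when the obstacles' contributions are combined by the standard weighted directional mean. Two disjoint convex obstacles in the plane can make the goal repelling, so that no trajectory from another point converges to it. This disproves, for that modulation, the convergence theorem of the control scheme of Dahlin and Karayiannidis. Every smooth planar disjoint star world with at least two obstacles and a generic goal is arbitrarily close to one with a repelling goal. For obstacles of radius at most $D$ whose kernels contain a disk of radius $\bar\rho$ about their centers, the distance from goal to centers that guarantees local attraction is of exact order $D\sqrt{D/\bar\rho}$. Confining the modulation to disjoint neighborhoods of $n$ smooth obstacles restores convergence from all but $n$ trajectories whenever the centers and the goal are coplanar. Coplanarity cannot be dropped: three explicit ellipsoids in $\mathbb R^3$ trap an open set of trajectories for every such localized modulation.

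## I. Introduction

Reactive navigation often separates geometry from control. The obstacles are first enclosed in mutually disjoint starshaped sets, giving a *disjoint star world* (DSW). A closed-form dynamical system (DS) is then relied upon to reach the goal. Dahlin and Karayiannidis [1] build a complete control scheme on this principle. They give a sufficient condition for their reshaping to return a DSW, and let a Model Predictive Controller (MPC) track the DS trajectory within a clearance $\bar\rho$. They conclude that the robot converges whenever the condition holds.

The natural way to improve this result is to weaken the condition, so that more scenes are turned into a DSW. We show that the limitation lies elsewhere. Even a scene that needs no reshaping can defeat the DS. We then determine when a localized version of the same modulation does converge.

### A. Related Work

Obstacle avoidance by a modulation matrix was introduced in [5]. Huber, Billard and Slotine [3] added a center point to each obstacle, which handles starshaped obstacles, and combined several obstacles by a weighted directional mean. The method was extended to enclosing walls and polygons in [4]. Its multi-obstacle guarantee is stated in [1, Sec. II-C] as follows: in a DSW, a trajectory converges unless an obstacle center lies on the segment from start to goal. This guarantee motivates the reshaping algorithm of [2], and it has recently motivated a three-dimensional implementation [8]. Follow-up work concentrates on removing unwanted equilibria [6], [7]. We know of no earlier counterexample to the guarantee. Results for a single obstacle are not affected by ours.

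Several of our tools have precedents. Piecewise combinations of stable planar systems are well known to be capable of spiraling outward [12]. Non-overlapping regions of influence are used with a different vector field in [11]. Our positive result uses a radial change of coordinates of the kind found in [9], [10], and a flux argument in the tradition of Bendixson, Dulac and Olech [13]. The three-dimensional example is modeled on Shapley's cycle of best responses [14].

### B. Contribution

All results concern static scenes in the full Euclidean space. The main contributions are:

- A planar scene with two convex obstacles in which the goal is repelling. It exists for every tuning that gives two obstacles positive, unequal weights somewhere, and it yields a counterexample to [1, Prop. 1 and Thm. 3].
- For the standard tuning, a proof that such scenes are dense, and bounds within a factor 16 (for $D\ge1204\bar\rho$) on the goal distance that guarantees local attraction.
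- A convergence theorem for localized modulation when the centers and the goal are coplanar, together with a counterexample in the smallest possible dimension and with the smallest possible number of obstacles.

## II. Preliminaries

### A. Notation

Open and closed balls are written $\mathbb B(a,R)$ and $\mathbb B[a,R]$. In the plane, $u(\theta)=(\cos\theta,\sin\theta)$, and $v^\perp$ is $v$ rotated by $\pi/2$. The representative of $x$ modulo $\pi$ in $[0,\pi)$ is $\langle x\rangle$.

### B. Disjoint Star Worlds

An obstacle with center $c_i\in\mathbb R^d$ is a compact set $\mathcal O^i=\{\gamma_i\le1\}$. Its *level* $\gamma_i(r)$ is the distance $\|r-c_i\|$ divided by the radius of the obstacle in the direction $r-c_i$. We assume that obstacles are *smooth*, meaning that $\gamma_i$ is positive and has a locally Lipschitz gradient away from $c_i$. A DSW consists of $n$ mutually disjoint such obstacles. The goal $g$ lies in the open free set $\mathcal F=\mathbb R^d\setminus\bigcup_i\mathcal O^i$.

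### C. Modulation

Up to a positive scalar factor, the modulation matrix of [3], [4] for obstacle $i$ is

$$M_i=I-(1-\mu_i)P_i,\qquad P_i(r)=\frac{(r-c_i)\nabla\gamma_i(r)^T}{\gamma_i(r)}.\tag{1}$$

Here $P_i$ is a projection, and $\mu_i$ is the ratio of the radial eigenvalue to the tangential one.

**Blended DS.** Let $d=2$, and let $\kappa_i(r)\in(-\pi,\pi)$ be the signed angle from $g-r$ to $M_i(r)(g-r)$. The directional mean of [3], [4] moves in the direction of $g-r$ rotated by

$$\kappa(r)=\sum_i w_i(r)\,\kappa_i(r).\tag{2}$$

As in [1], trajectories are parametrized by arc length. A *tuning* consists of a continuous function $\mu:(1,\infty)\to(0,1)$, which gives $\mu_i=\mu(\gamma_i)$, and of nonnegative weights that sum to one and are continuous functions of the levels. The *standard tuning* is

$$\mu(\gamma)=\frac{1-\gamma^{-2}}{1+\gamma^{-2}},\qquad w_i\propto\frac1{\gamma_i^2-1}.\tag{3}$$

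Write $r-c_i=\|r-c_i\|\,u_i$ with $u_i=u(\theta_i)$, and call $\theta_i$ the *bearing*. The gradient $\nabla\gamma_i$ is a positive multiple of $u_i+\sigma_iu_i^\perp$, which defines the *slope* $\sigma_i$. In the basis $(u_i,u_i^\perp)$,

$$M_i=\begin{pmatrix}\mu_i&-k_i\\0&1\end{pmatrix},\qquad k_i=(1-\mu_i)\sigma_i.\tag{4}$$

We call $k_i$ the *shear*.

**Localized DS.** In any dimension, choose $m_i>1$ such that the sets $N_i=\{\gamma_i\le m_i\}$ are mutually disjoint and exclude $g$. This is possible in every DSW. Let $\mu_i:[1,\infty)\to[0,1]$ be Lipschitz functions of $\gamma_i$ that vanish exactly at $1$ and equal $1$ on $[m_i,\infty)$. A *localized DS* is

$$\dot r=M_i(r)(g-r)\ \text{ in }N_i,\qquad \dot r=g-r\ \text{ outside }\textstyle\bigcup_iN_i.\tag{5}$$

### D. The Control Scheme

The setpoint scheme [1, Alg. 2] inflates the obstacles by $\bar\rho$ and reshapes them into a DSW. Each center is taken in the convex hull of the kernel points that the reshaping selects. The robot, with position $p$, then tracks a DS trajectory.

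The inflated scene is called *DSW equivalent* in [1] if its obstacles are strictly starshaped and the kernels within each cluster of intersecting obstacles have a common point. Theorem 3 of [1] asserts that $p(t)\to g$ if the inflated scene is static and DSW equivalent, the goal has clearance $\bar\rho$, and $p(t_0)\in\mathcal C^{\bar\rho}$. Here $\mathcal C^{\bar\rho}$ is the set of points within distance $\bar\rho$ of the free set of the inflated scene.

## III. Problem Formulation

**Definition 1 (Repelling goal).** The goal is *$R$-repelling* if $\mathbb B[g,R]\subset\mathcal F$ and every trajectory that starts at a point other than $g$ eventually stays outside $\mathbb B(g,R)$. It is *repelling* if this holds for some $R>0$.

The basin of attraction of a repelling goal is the goal alone.

**Problem 1 (Blended modulation).** Determine whether a DSW guarantees convergence of the blended DS. If it does not, determine how far from the obstacles the goal must be in order to attract nearby trajectories.

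**Problem 2 (Localized modulation).** Determine the pairs $(d,n)$ for which every localized DS, in every DSW with $n$ obstacles in $\mathbb R^d$, converges from almost all initial positions.

## IV. Repelling Goals under Blended Modulation

### A. A Criterion

Let $\phi$ be the polar angle of $r-g$. For large positive shear, $\kappa_i$ is close to the sawtooth $\langle\theta_i-\phi\rangle$. Each matrix (4) alone is stable, but an average of shifted sawtooths can produce an outward spiral.

With bearings and weights evaluated at $g$, define

$$\bar\kappa(\phi)=\sum_iw_i\langle\theta_i-\phi\rangle,\qquad J(\nu)=\int_0^\pi\cot\big(\bar\kappa(\phi)-\nu\big)\,d\phi .\tag{6}$$

Suppose that two obstacles of positive weight have different bearings modulo $\pi$. Then $\bar\kappa$ takes its values in a compact subinterval of $(0,\pi)$, so $J$ is continuous on $[0,\inf\bar\kappa)$.

**Proposition 1 (Repulsion criterion).** *In this situation, suppose that $J(\nu)<0$ for some $\nu\in(0,\inf\bar\kappa)$, and that $k_i(g)>4/\nu$ for all $i$. Then the goal is repelling.*

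*Proof:* See Appendix A.

For two obstacles with $\theta_1=0$ and $\theta_2=\alpha\in(0,\pi)$, the function $\bar\kappa$ has slope $-1$ between its jumps. It decreases from $\pi-w_2(\pi-\alpha)$ to $w_1(\pi-\alpha)$ on $(0,\alpha)$, and from $\pi-w_1\alpha$ to $w_2\alpha$ on $(\alpha,\pi)$. Integration gives

$$J(0)=\log\frac{F(\pi-\alpha)}{F(\alpha)},\qquad F(x)=\frac{\sin w_2x}{\sin w_1x}.\tag{7}$$

If $0<w_1<w_2$, then $F$ is strictly decreasing on $(0,\pi)$, because $x\cot x$ is. Hence $J(0)<0$ for $\alpha<\pi/2$, and $J(0)>0$ for $\alpha>\pi/2$.

For $\alpha=\pi/4$ and $(w_1,w_2)=(1/3,2/3)$, the same integration gives

$$J(\pi/90)=\log\frac{\sin88^\circ\,\sin163^\circ}{\sin43^\circ\,\sin28^\circ}<\log\frac{0.293}{0.319}<0.\tag{8}$$

Since $360/\pi<120$, shears of at least $120$ suffice in this case.

### B. Two Walls

**Theorem 1 (Two convex obstacles).** *Consider a tuning that gives two obstacles positive, unequal weights at some pair of levels, as (3) does. For all $\bar\rho,R>0$ there is a DSW consisting of two rectangles inflated by $\bar\rho$, with centers at their midpoints, in which the goal is $R$-repelling for the blended DS.*

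*Proof:* See Appendix B.

**Corollary 1 (Failure of the control scheme).** *Let the scheme of [1] use the blended DS with the standard tuning. For all $\bar\rho,R>0$ there is a static scene of convex obstacles that satisfies the hypotheses of [1, Thm. 3] and in which*

$$\liminf_{t\to\infty}\|p(t)-g\|\ge R\quad\text{for every }p(t_0)\in\mathcal C^{\bar\rho}\setminus\{g\}.$$

*Proof:* See Appendix C.

The reshaping succeeds in this scene, so [1, Prop. 1] fails as well. The results of [1] on DSW generation and collision avoidance are not contradicted.

**Remark 1 (Other variants).** One variant in [4] sets the radial eigenvalue to $1$ in the wake of an obstacle. Compared with (3), this at most halves the shear. Appendix A uses only pointwise bounds, so Theorem 1 holds for this variant too.

Combining the matrices instead of the directions does not help. In the scene of Appendix B, as the slope $\sigma$ grows,

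$$\operatorname{tr}(M_1M_2)(g)=-k_1k_2/2+O(\sigma),\qquad \det(M_1M_2)>0.$$

The product rule therefore makes the goal a source. If the slope of one wall is negated, then

$$\det(w_1M_1+w_2M_2)(g)=-w_1w_2|k_1k_2|/2+O(\sigma).$$

A sum with positive weights therefore makes the goal a saddle.

### C. Density of Failure

**Theorem 2 (Repelling goals are dense).** *Consider the standard tuning and a planar DSW with $n\ge2$. Suppose that $g$ lies neither on the line through $c_1,c_2$ nor on the circle with diameter $c_1c_2$. For every $\varepsilon>0$ there is a DSW with the same centers in which $g$ is repelling, and whose radial functions differ from the given ones by less than $\varepsilon$, each only on an angular interval of length $\varepsilon$.*

*Proof:* See Appendix D.

Thus no sufficient condition for convergence can hold in such a scene and also be stable under all uniformly small errors in the obstacle boundaries.

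### D. The Required Distance to the Goal

The perturbations in Theorem 2 have large slopes, and inflation limits slopes. Indeed, inflating a set that is starshaped about $c_i$ by $\bar\rho$ places $\mathbb B[c_i,\bar\rho]$ in its kernel. We therefore consider obstacles with

$$\mathbb B[c_i,\bar\rho]\subset\ker\mathcal O^i,\qquad\mathcal O^i\subset\mathbb B[c_i,D].\tag{9}$$

**Theorem 3 (Goal distance).** *Consider the blended DS with the standard tuning.*

*i) If (9) holds and $\|g-c_i\|>D\sqrt{D/\bar\rho}$ for all $i$, then $g$ attracts all trajectories in a neighborhood.*

*ii) If $D\ge1204\bar\rho$, there is a DSW of two convex obstacles satisfying (9), with $\|g-c_i\|>\frac1{16}D\sqrt{D/\bar\rho}$ for both, in which $g$ is repelling.*

*Proof:* See Appendix E.

Assumption 4 of [1] requires a goal clearance of $\bar\rho$. By Theorem 3, the clearance needed in the worst case is far larger than the obstacles themselves, and it grows as $\bar\rho$ is reduced.

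## V. Localized Modulation

The preceding examples rely on two obstacles acting at the same point. A localized DS excludes this, but its trajectories may still move away from the goal and revisit obstacles. In the plane, they cannot do so forever.

**Theorem 4 (Convergence for coplanar centers).** *Consider a DSW of $n$ smooth obstacles in $\mathbb R^d$ such that $g,c_1,\dots,c_n$ lie in a common two-dimensional plane. For every localized DS, all trajectories in $\mathcal F$ converge to $g$, except for at most $n$ of them.*

*Proof:* See Appendix F.

The hypothesis holds automatically if $d=2$ or $n\le2$. The theorem supplies the convergence property used in Step 4 of the proof of [1, Prop. 1], provided that the workspace is the full plane, the reshaped obstacles are smooth, and the goal and initial reference point lie in their open free set, the latter off the exceptional trajectories.

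For the remaining case, let $g=0\in\mathbb R^3$ and define three ellipsoids by

$$\begin{aligned}
\gamma_1^2&=9(r_1+100r_3-1)^2+(200r_2)^2+(5r_3)^2,\\
\gamma_2^2&=9(r_2+100r_1-1)^2+(200r_3)^2+(5r_1)^2,\\
\gamma_3^2&=9(r_3+100r_2-1)^2+(200r_1)^2+(5r_2)^2.
\end{aligned}\tag{10}$$

Their centers $c_1,c_2,c_3$ are the standard basis vectors.

**Theorem 5 (Three ellipsoids).** *The ellipsoids (10) form a DSW. For every localized DS with these centers, each trajectory starting in the open set*

$$\{\,0<r_1,r_2<r_3/100,\quad 1/50<r_3<1/10\,\}\tag{11}$$

*passes through $N_1,N_2,N_3$ in cyclic order forever, and does not converge to $g$.*

*Proof:* See Appendix G.

The same scene works for all admissible sizes $m_i$ and profiles $\mu_i$. Theorems 4 and 5 show that failure first occurs at $(d,n)=(3,3)$.

## VI. Results

We give a planar instance that can be checked by hand. No simulation is used in this article.

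Let $g=0$, $u_1=(1,0)$, $u_2=(1,1)/\sqrt2$, $c_1=-3u_1$ and $c_2=-\sqrt5\,u_2$. Writing $r-c_i=X_iu_i+Y_iu_i^\perp$, define two ellipses by

$$\gamma_i^2=(X_i+600Y_i)^2+(600Y_i)^2.$$

Each satisfies $|X_i|\le\sqrt2$ and $|Y_i|\le1/600$. The first therefore lies in $|r_2|\le1/600$ and the second in $r_2<-1/2$, so they are disjoint. Both are at distance more than $0.8$ from the goal.

At the goal, $(\gamma_1^2,\gamma_2^2)=(9,5)$ and both slopes are $600$. The standard tuning gives weights $(1/3,2/3)$ and shears $(120,200)$. By (8) and Proposition 1, the goal is repelling. More precisely, (14) below shows that a trajectory near the goal increases its distance to it by at least 8% in every half turn.

A localized DS in the same scene converges from all but at most two trajectories, by Theorem 4.

## VII. Conclusion

A disjoint star world does not guarantee convergence of the blended modulation, even with two convex obstacles. Localizing the modulation gives a valid guarantee for smooth obstacles in the plane, and for at most two obstacles in any dimension. It gives none for three ellipsoids in space.

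The examples use elongated or steeply sloped obstacles, and their constants are not optimized. They take the centers as given, and do not rule out other ways of choosing centers or reshaping the scene. Theorem 3(i) is only local. Extending Theorem 4 to obstacles with corners and to confined workspaces remains to be done.

## Appendix

### A. Proof of Proposition 1

In this proof, $\theta_i$ and $w_i$ without an argument denote values at $g$. Choose $\epsilon\in(0,\nu/2)$ with $k_i(g)>2/\epsilon$ for all $i$, and put $\delta=(\nu-2\epsilon)/3$. By continuity, there is a ball $\mathbb B[g,R_1]\subset\mathcal F$ on which

$$k_i(r)>2/\epsilon,\qquad|\theta_i(r)-\theta_i|<\delta,\qquad\pi\sum_i|w_i(r)-w_i|<\delta.\tag{12}$$

The rest of the proof uses only (12) and $0<\mu_i\le1$.

*Step 1 (One obstacle):* Let $\varphi=\langle\phi-\theta_i(r)\rangle$. If $\varphi=0$, then $\kappa_i=0$. Otherwise (4) gives $\kappa_i=\psi-\varphi$, where $\psi\in(0,\pi)$ and

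$$\cot\psi=\mu_i\cot\varphi-k_i.$$

If $\varphi\le\epsilon$, then $\cot\psi\le\cot\varphi$, so $\kappa_i\ge0$. If $\varphi>\epsilon$, then $\cot\psi\le1/\epsilon-2/\epsilon\le-\cot\epsilon$, so $\psi\ge\pi-\epsilon$. In all cases,

$$\kappa_i(r)\ge\langle\theta_i(r)+\epsilon-\phi\rangle-2\epsilon.$$

*Step 2 (The mean):* The function $\langle x\rangle-x$ is nonincreasing. With (12), this gives

$$\kappa_i(r)\ge\langle\theta_i+\epsilon+\delta-\phi\rangle-2\epsilon-2\delta.$$

Since $|\kappa_i|<\pi$, replacing $w_i(r)$ by $w_i$ changes (2) by less than $\delta$. Therefore

$$\pi>\kappa(r)\ge\underline\kappa(\phi):=\bar\kappa(\phi-\epsilon-\delta)-\nu\ge\kappa_0,\tag{13}$$

where $\kappa_0=\inf\bar\kappa-\nu>0$.

*Step 3 (Outward spiral):* Let $q=\|r-g\|$. With respect to arc length, $q'=-\cos\kappa$ and $q\phi'=-\sin\kappa<0$. Hence, in the punctured ball,

$$\frac{d\log q}{d(-\phi)}=-\cot\kappa\ge-\cot\underline\kappa(\phi).\tag{14}$$

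The function $\cot\underline\kappa$ is $\pi$-periodic, with integral $J(\nu)<0$ over a period. Put $C=\int_0^\pi|\cot\underline\kappa|\,d\phi$. Along any piece of trajectory in the ball on which $\phi$ decreases by $\Delta$,

$$\log\frac{q_{\rm end}}{q_{\rm start}}\ge|J(\nu)|\lfloor\Delta/\pi\rfloor-C.\tag{15}$$

During one stay in the ball, $q$ is thus bounded away from zero. Since $q\le R_1$, the angle $\Delta$ is bounded too. Moreover,

$$q'=1-\sin\kappa\cot(\kappa/2)\ge1-R_1\cot(\kappa_0/2)\,|\phi'|,$$

so the stay has finite length. Every later stay starts at $q=R_1$ and, by (15), satisfies $q\ge e^{-C}R_1$. The goal is therefore $e^{-C}R_1$-repelling. ∎

### B. Proof of Theorem 1

Let $a_1,a_2>1$ be levels at which the weights are positive and unequal. We label the obstacles so that $w_1<w_2$. Put $u_1=u(0)$ and $u_2=u(\pi/4)$. For $\sigma>0$ and $h\ge2\bar\rho$, define

$$v_i=\frac{u_i+\sigma u_i^\perp}{\sqrt{1+\sigma^2}},\qquad c_i=g-a_ih\sqrt{1+\sigma^2}\,u_i,$$

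$$Q_i=\{c_i+xv_i^\perp+zv_i:\ |x|\le h(\sigma+1),\ |z|\le h-\bar\rho\}.\tag{16}$$

Let $\mathcal O^i$ be $Q_i$ inflated by $\bar\rho$. It lies within distance $h$ of the middle segment of $Q_i$, and hence in $\mathbb B[c_i,h(\sigma+2)]$.

The ray from $c_i$ to $g$ leaves $\mathcal O^i$ at $(x,z)=(-h\sigma,h)$, in the interior of a flat side. Near $g$ we therefore have

$$\gamma_i(r)=v_i\cdot(r-c_i)/h.\tag{17}$$

At $g$, the level is $a_i$, the slope is $\sigma$, and the bearings are $0$ and $\pi/4$.

By (7) and continuity, $J(\nu)<0$ for some $\nu>0$ that does not depend on $\sigma$ or $h$. Let $\sigma\to\infty$. The shears $(1-\mu(a_i))\sigma$ tend to infinity. The sets $(\mathcal O^i-g)/(h\sigma)$ converge, uniformly in $h$, to the disjoint segments $\{-su_i:|s-a_i|\le1\}$. We can therefore fix $\sigma$ so that the obstacles are disjoint and Proposition 1 applies.

In the variable $(r-g)/h$, the flat sides and the functions (17) do not depend on $h$. So (12) holds with $R_1$ proportional to $h$, while $C$ is independent of $h$. Taking $h$ large gives $e^{-C}R_1\ge R$. ∎

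### C. Proof of Corollary 1

Take as obstacles the rectangles (16) and the disks $\mathbb B[c_i,\bar\rho]\subset Q_i$. The disks only serve to fix the centers. After inflation there are two clusters, with unions $\mathcal O^i$ and kernel intersections $\mathbb B[c_i,2\bar\rho]$. The scene is therefore DSW equivalent.

By [1, Thm. 1 and App. B], the reshaping returns $\mathcal O^1,\mathcal O^2$ with kernel points in these balls. The convexification step changes nothing. Each center is thus within $2\bar\rho$ of $c_i$.

After scaling by $1/h$, this displacement tends to zero as $h\to\infty$. The inequalities (12) are strict on a compact ball, so for large $h$ they hold for all such centers. Choose $h$ so that the goal is $(R+\bar\rho)$-repelling. In particular, it has the required clearance.

We use the following facts from [1, App. C and Steps 1–4 of App. D]. Their proofs do not rely on convergence of the DS.

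- The clearance and the reshaped environment remain constant.
- The reference points lie on a single DS trajectory, and the robot stays within $\bar\rho$ of the current reference point.
- Unless the reference is at the goal, it advances infinitely often by at least a fixed arc length.

The initial reference is the point of the inflated scene's free set closest to $p(t_0)$. It differs from $g$, because $g$ is an interior point of that set and $p(t_0)\ne g$. By Appendix A, the reference leaves $\mathbb B[g,R_1]$ after finitely many steps if it starts there, and from then on stays outside $\mathbb B(g,R+\bar\rho)$. The robot then stays outside $\mathbb B(g,R)$. ∎

### D. Proof of Theorem 2

The assumption on $g$ means that $\langle\theta_2-\theta_1\rangle\notin\{0,\pi/2\}$. Let $w^0$ be the weight vector at $g$, whose entries are all positive. For $\tau\in[0,1]$ put

$$w^\tau=(1-\tau)w^0+\tau\,(1/3,2/3,0,\dots,0).$$

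The first two weights are bounded away from zero. Hence $\bar\kappa$ stays in a compact subinterval of $(0,\pi)$, and $J(0)$ is real analytic in $\tau$. By (7), it is nonzero at $\tau=1$. It is therefore nonzero for arbitrarily small $\tau>0$, and we fix such a $\tau$.

Reflecting the scene replaces $\bar\kappa(\phi)$ by $\pi-\bar\kappa(-\phi)$ away from its jumps, which changes the sign of $J(0)$. The blended DS commutes with reflections. We may thus assume $J(0)<0$, and choose $\nu>0$ with $J(\nu)<0$.

Under (3), the weights $w^\tau$ are produced by the levels $a_i$ given by

$$a_i^2-1=(\gamma_i(g)^2-1)\,w_i^0/w_i^\tau .$$

These tend to $\gamma_i(g)$ as $\tau\to0$. If $R_i(\theta)$ is the radial function of obstacle $i$, its slope is $-R_i'/R_i$.

Add to $R_i$ a smooth function supported near $\theta_i$, so that $R_i(\theta_i)=\|g-c_i\|/a_i$ and the slope at $\theta_i$ exceeds $4/(\nu(1-\mu(a_i)))$. Prescribing a derivative at one point costs arbitrarily little in the supremum norm. For small $\tau$, the change is therefore smaller than $\varepsilon$, and the obstacles remain disjoint and exclude $g$. Proposition 1 applies. ∎

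### E. Proof of Theorem 3

*Part i):* Let $b$ be a boundary point of $\mathcal O^i$ with outer unit normal $v$. The kernel lies on the inner side of the tangent line at $b$, so $v\cdot(b-c_i)\ge\bar\rho$. Consequently,

$$\sqrt{1+\sigma_i^2}=\frac{\|b-c_i\|}{v\cdot(b-c_i)}\le\frac D{\bar\rho}<\frac{\|g-c_i\|^2}{D^2}\le\gamma_i(g)^2.$$

The symmetric part of (4) is positive definite exactly when $k_i^2<4\mu_i$. Under (3), this is equivalent to $1+\sigma_i^2<\gamma_i^4$, which holds at $g$.

Near $g$, all $|\kappa_i|$ are thus bounded by a constant smaller than $\pi/2$, and so is $|\kappa|$. The distance to $g$ decreases at a rate $\cos\kappa$ that is bounded away from zero.

*Part ii):* Use (16) with

$$h=2\bar\rho,\qquad\sigma=D/h-2\ge600,\qquad a_2^2=\sigma/120,\qquad a_1^2=2a_2^2-1\ge9.$$

Then (9) holds. The obstacles are disjoint, since

$$\|c_1-c_2\|\ge\|c_1-g\|\sin(\pi/4)\ge3h\sigma/\sqrt2>2D.$$

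The weights at $g$ are $(1/3,2/3)$, and the shears satisfy $2\sigma/(a_i^2+1)\ge120$. By (8) and Proposition 1, the goal is repelling. Finally,

$$\|g-c_i\|\ge a_2h\sigma=\frac{(D-4\bar\rho)^{3/2}}{\sqrt{240\bar\rho}}>\frac1{16}D\sqrt{D/\bar\rho}.\qquad∎$$

### F. Proof of Theorem 4

We use two classical results for locally Lipschitz vector fields. Let $\Omega$ be the limit set of a bounded forward trajectory.

- *Poincaré–Bendixson* [15, Ch. VII]. In the plane, if $\Omega$ contains only finitely many equilibria, then either $\Omega$ is a periodic orbit or every orbit in $\Omega$ converges to an equilibrium.
- *Butler–McGehee* [16]. Suppose that $e\in\Omega$ is an equilibrium, that $\Omega\ne\{e\}$, and that some neighborhood of $e$ contains no other complete orbit. Then $\Omega$ contains a nonconstant orbit that tends to $e$ in backward time.

The field (5) is locally Lipschitz on $\overline{\mathcal F}$, has at most linear growth, and is tangent to the obstacle boundaries. It therefore defines a flow that leaves $\mathcal F$ and each boundary invariant. Forward trajectories are bounded, and $g$ is asymptotically stable. The plane $\Pi$ containing $g$ and the centers is invariant.

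*Step 1 (Collapsing the obstacles):* For $a>1$ define

$$\chi_i(a)=\exp\left(-\int_a^\infty\Big(\frac1{\mu_i(s)}-1\Big)\frac{ds}s\right).$$

This function is $C^1$ and nondecreasing, and equals $1$ for $a\ge m_i$. It tends to $0$ as $a\downarrow1$, because $\mu_i$ is Lipschitz with $\mu_i(1)=0$.

On $N_i\cap\mathcal F$, put $\chi=\chi_i(\gamma_i(r))$ and

$$y=\Phi(r)=c_i+\chi\,(r-c_i).$$

Elsewhere put $\chi=1$ and $y=r$. Then $\Phi$ is a $C^1$ diffeomorphism from $\mathcal F$ onto $\mathbb R^d\setminus\{c_1,\dots,c_n\}$, and it maps $N_i\cap\mathcal F$ onto $N_i\setminus\{c_i\}$. Since $P_i$ is a projection,

$$D\Phi=\chi\big(I+(1/\mu_i-1)P_i\big)=\chi M_i^{-1}.$$

With $\Psi=\Phi^{-1}$, the dynamics in $N_i$ become

$$\dot y=\chi\,(g-\Psi(y))=g-y+(1-\chi)(c_i-g).\tag{18}$$

Outside the sets $N_i$ they are $\dot y=g-y$. This step has not used coplanarity.

*Step 2 (Equilibria):* The matrices $M_i$ are invertible in $\mathcal F$, so $g$ is the only equilibrium there. On $\partial\mathcal O^i$ there are two: the intersections $f_i$ and $b_i$ with the line through $c_i$ and $g$, where $f_i$ faces $g$.

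Let $G=g-c_i$, and let $\vartheta\in[0,\pi]$ be the angle between $r-c_i$ and $G$. In $N_i$,

$$\dot\vartheta=-\frac{\|G\|\sin\vartheta}{\|r-c_i\|},\qquad\dot\gamma_i=\mu_i\,(\nabla\gamma_i\cdot G-\gamma_i).$$

The last bracket is positive at $f_i$, where it equals $\gamma_i(g)-1$, and negative at $b_i$. These equations give the following facts.

- Every nonconstant orbit on $\partial\mathcal O^i$ runs from $b_i$ to $f_i$.
- An orbit that stays near $f_i$ for all positive time, or near $b_i$ for all negative time, lies on $\partial\mathcal O^i$.
- An orbit that stays near $f_i$ for all negative time has $\vartheta=0$ there. It is either $f_i$ or the single orbit $U_i\subset\mathcal F$ that leaves $f_i$ radially.
- An orbit that stays near $b_i$ for all positive time has $\vartheta=\pi$ there. It is either $b_i$ or the single orbit $S_i\subset\mathcal F$ that approaches $b_i$ radially.

In particular, Butler–McGehee applies at $f_i$ and at $b_i$. The orbits $U_i$ and $S_i$ lie in $\Pi$. Write $i\to j$ if $U_i=S_j$.

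*Step 3 (No cycles in $\Pi$):* Suppose that there is a periodic orbit in $\Pi$, or a shortest cycle $i_1\to\dots\to i_l\to i_1$. Its image under $\Phi$, together with the centers visited in the second case, is a piecewise $C^1$ Jordan curve. The curve is straight near each of these centers. By (18), the field $\Psi-g$ is tangent to it.

Restricted to $\Pi$, this field has divergence $(1+\mu_i)/\chi>0$ in $N_i\setminus\{c_i\}$ and divergence $2$ outside the sets $N_i$. Apply the divergence theorem to the interior of the curve, with disks of radius $\epsilon$ about the centers removed. The flux through the curve is zero. The flux through the small circles is $O(\epsilon)$, because $\Psi$ is bounded near the centers. But the integral of the divergence is bounded below by a positive constant as $\epsilon\to0$. This is a contradiction.

*Step 4 (Limit sets):* Let $\Omega$ be a limit set in which every orbit converges to an equilibrium. We claim that $\Omega$ is a single point.

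Suppose not. Then $g\notin\Omega$, since $g$ is asymptotically stable, so $\Omega$ contains some $b_i$ or $f_i$. If $b_i\in\Omega$, Butler–McGehee gives a nonconstant boundary orbit in $\Omega$, and hence $f_i\in\Omega$. If $f_i\in\Omega$, it gives $U_i\subset\Omega$. This orbit converges to an equilibrium other than $g$. By Step 2, it equals some $S_j$, so $i\to j$ and $b_j\in\Omega$. Repeating the argument produces a cycle, contrary to Step 3.

*Step 5 (Convergence):* By Poincaré–Bendixson and Steps 3 and 4, every trajectory in $\Pi$ converges to an equilibrium.

Now take any trajectory in $\mathcal F$. By (18), the component of $y-g$ orthogonal to $\Pi$ decays as $e^{-t}$. Every point of its limit set therefore lies in $\Pi$ or on an obstacle boundary. In both cases the orbit through that point converges to an equilibrium. By Step 4, the trajectory itself converges. By Step 2, its limit is $g$ unless it is one of $S_1,\dots,S_n$. ∎

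### G. Proof of Theorem 5

The scene is invariant under the cyclic shift $1\to2\to3\to1$ of coordinates and obstacles. The estimates below hold for every admissible choice of $m_i$ and $\mu_i$, so they also hold after shifting.

*Step 1 (Disjointness and $m_i<2$):* On $\mathcal O^1$ we have $r_1+100r_3\ge2/3$. On $\mathcal O^2$, the Cauchy–Schwarz inequality gives

$$r_1+100r_3=\tfrac15(5r_1)+\tfrac12(200r_3)\le\sqrt{0.29}<2/3.$$

So the ellipsoids are mutually disjoint. They exclude the goal, since $\gamma_i(0)=3$.

At the point $(1/100,0,1/250)$ we have $\gamma_2^2<0.65$ and $\gamma_1^2<3.2$. This point lies in $N_2$, and hence not in $N_1$. Thus $m_1<2$, and likewise $m_2,m_3<2$.

We work in the coordinates $y$ of (18). Let $A_1$ be the set of points $y$ such that

$$0<y_1,y_2<y_3/100,\qquad y_3>1/50,\qquad sy\notin N_3\ \text{ for }0\le s<1.$$

Let $A_2$ and $A_3$ be its successive shifts. For $r$ in (11) and $0\le s\le1$, we have $s(r_3+100r_2)<1/5$, so $\gamma_3(sr)>2$. Also $\gamma_1(r),\gamma_2(r)>2$. Hence $y=r$ on (11), and this set is contained in $A_1$.

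We show that a trajectory from $A_1$ passes through $N_1$ and reaches $A_2$. Put $\xi=100y_3$ and $z=y_1+\xi-1$.

*Step 2 (Entering $N_1$):* The trajectory first moves straight toward the origin and does not enter $N_3$. As long as $\xi\ge1$, we have $\gamma_2\ge2\xi\ge2$, so it avoids $N_2$. As long as $\xi\ge5/3$, we have $z>2/3$, so it avoids $N_1$.

At the point of the ray where $\xi=1$, we have $0<z<10^{-4}$ and $200y_2<0.02$, so $\gamma_1<1$. The trajectory therefore reaches $N_1$ at a value $\xi_0\in(1,5/3)$, with $z>0$. Call this time $0$.

*Step 3 (Crossing $N_1$):* In $N_1$, equation (18) gives

$$\dot y_2=-y_2,\qquad\dot\xi=-\xi,\qquad\dot z=-z-\chi.$$

The ratio $y_2/y_3$ is thus constant. Writing $\gamma=\gamma_1(y)$, we have

$$\gamma^2=9z^2+a^2\xi^2,\qquad a^2=(2y_2/y_3)^2+1/400<0.06^2,$$

with $a>0$ constant. Since $\gamma=\chi\gamma_1(r)$ and $1<\gamma_1(r)<2$, we also have $\gamma/2<\chi<\gamma$.

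Define $\beta$ by $3z=a\xi\sinh\beta$. Then $\gamma=a\xi\cosh\beta$. From $\frac d{dt}(z/\xi)=-\chi/\xi$ we obtain

$$\dot\beta=-3\chi/\gamma\in(-3,-3/2).$$

While $\beta\ge0$, the level $\gamma$ strictly decreases. If the trajectory stayed in $N_1$ forever, $\gamma=a\xi_0e^{-t}\cosh\beta$ would tend to infinity. There is therefore a first time $T>0$ at which $\gamma=m_1$ again, and $\beta(T)<0<\beta(0)$.

At both times, $e^{|\beta|}\ge\cosh\beta>1/(a\xi)$. With $\xi_T=\xi(T)$, this gives

$$(\xi_0/\xi_T)^3=e^{3T}>e^{\beta(0)-\beta(T)}>\frac1{a^2\xi_0\xi_T}.$$

It follows that $\xi_T<a\xi_0^2<0.06\cdot25/9=1/6$.

*Step 4 (Reaching $A_2$):* At time $T$ we have $z>-m_1/3>-2/3$. Hence

$$y_1=1+z-\xi_T>1/6,\qquad0<y_2<y_3<1/600<y_1/100.$$

Moreover, $\dot y=-y$ and $\dot\gamma\ge0$ at time $T$. The strictly convex quadratic $s\mapsto\gamma_1(sy)^2$ thus has a nonpositive derivative at $s=1$, so it exceeds $m_1^2$ for all $s<1$. Therefore $y(T)\in A_2$.

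The same argument leads from $A_2$ to $A_3$, and from $A_3$ to $A_1$. Each passage takes time at least $\log(6/5)$, during which $\xi$ falls from above $2$ to $5/3$. Each ends at a point where $r=y$ and $\|r\|>1/6$. The passages therefore continue for all time, and the trajectory does not converge to $g$. ∎
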